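# NEGATIVE ENTRIES OF COPOSITIVE MATRICES WITH FEW POSITIVE OR FEW NEGATIVE EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An indefinite copositive matrix with a single positive eigenvalue is known to have no negative entry. This paper asks whether the indices of an indefinite copositive matrix with $p$ positive and $q$ negative eigenvalues can be divided into a bounded number of groups, each carrying a nonnegative principal submatrix. A bound depending only on $p$ and $q$ exists if and only if $p\le2$ or $q=1$. In all other cases, and so already in rank five, there are strictly copositive matrices of arbitrarily large order $n$ whose nonnegative principal submatrices have order $O(n/\log\log n)$. The pattern of negative entries of an indefinite copositive or strictly copositive matrix nevertheless forces positive eigenvalues. Two lower bounds are given: a topological one, which is sharp for Kneser graphs, and one for regular expanders.

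**Key words.** Copositive matrices, Inertia, Sign patterns, Chromatic number, Burling graphs.

**AMS subject classifications.** 15B48, 15A18, 05C15, 05C50.

## 1. Introduction.

A real symmetric $n\times n$ matrix $A$ is *copositive* when $x^TAx\ge0$ on the orthant $\mathbb R^n_+$. It is *strictly copositive* when, in addition, equality holds there only at $x=0$. We say that $A$ has *inertia* $(p,q)$ if it has exactly $p$ positive and $q$ negative eigenvalues, counted with multiplicity. The number of zero eigenvalues is not restricted. Thus $A$ is indefinite when $p,q\ge1$.

The spectral theory of copositive matrices was developed in [9] and [12]. Jargalsaikhan [11] proved that an indefinite copositive matrix with $p=1$ is entrywise nonnegative, and tested strict copositivity for $q=1$ by two convex programs. A test on general polyhedral cones for $q=1$ appears in [6]. We pursue the first of these results. It says that one negative entry costs a second positive eigenvalue, and we ask what a complicated pattern of negative entries costs.

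**Definition 1.1.** The *negative graph* $G(A)$ of a copositive matrix $A$ has vertices $1,\dots,n$ and an edge $ij$ whenever $A_{ij}<0$. For $p,q\ge1$, let $\chi(p,q)$ be the supremum of the chromatic number $\chi(G(A))$ over all copositive matrices $A$, of any order, with inertia $(p,q)$.

The diagonal of $A$ is nonnegative, so independent sets of $G(A)$ correspond to nonnegative principal submatrices. Hence $\chi(G(A))$ is the least number of nonnegative diagonal blocks into which $A$ can be partitioned after a permutation of the indices. The theorem of [11] reads $\chi(1,q)=1$.

Let $\rho(d)$ be the least number of sets that cover $\mathbb R^d$ so that any two vectors in one set have a nonnegative inner product. The orthants show that $\rho(d)\le2^d$. Our main result, Theorem 4.5, is

$$\chi(p,q)=\begin{cases}p&\text{if }p\le2,\\ \rho(p-1)&\text{if }q=1,\\ \infty&\text{if }p\ge3\text{ and }q\ge2.\end{cases}\tag{1.1}$$

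Most of the work lies in the last case. We realize Burling's triangle-free graphs of large chromatic number [4] as negative graphs of strictly copositive matrices with at most three positive and two negative eigenvalues. With the diagonal normalized to one, all the negative entries can be taken as close to $-1$ as we wish.

So a large chromatic number need not cost more than three positive eigenvalues. We show, however, that two classical reasons for a large chromatic number do force many. For indefinite copositive and for strictly copositive matrices, the Borsuk–Ulam lower bound on $\chi(G(A))$ is also a lower bound on $p$. A second lower bound applies when $G(A)$ contains a regular spanning expander.

Negative graphs have been used to describe copositive matrices with entries in $\{-1,0,1\}$ [9, 10], and to study decompositions into a positive semidefinite and a nonnegative matrix [21]. We know of no earlier work that relates their chromatic number to the inertia.

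In what follows, $e^i$ is the $i$-th unit vector, $e$ is the all-ones vector, $J=ee^T$, and $\Delta$ is the standard simplex. The adjacency matrix of a graph $G$ is $\operatorname{Adj}(G)$. Logarithms are to base two.

## 2. Copositive matrices with a prescribed negative graph.

We first check that every graph is a negative graph.

**Proposition 2.1.** *Let $G$ have $n$ vertices and chromatic number $k$. Then there is a strictly copositive matrix $A$ with $G(A)=G$ and inertia $(k,n-k)$.*

*Proof.* Fix a $k$-coloring. Put $N_{ij}=1$ if $i\ne j$ have the same color, and $N_{ij}=0$ otherwise. Then $N$ has $k$ nonnegative eigenvalues, and the others equal $-1$. The matrix $B=I-\frac1n\operatorname{Adj}(G)$ is positive definite. For small $\varepsilon>0$, the matrix $A=N+\varepsilon B$ has the stated properties. $\square$

For a lower bound, consider the space

$$X(G):=\{(x,y)\in\Delta\times\Delta\mid ij\text{ is an edge of }G\text{ whenever }x_iy_j>0\}.$$

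Let $\operatorname{ind}(G)$ be the least $d$ for which there is a continuous map $f$ from $X(G)$ to the unit sphere $S^d\subset\mathbb R^{d+1}$ with $f(y,x)=-f(x,y)$. Here $S^{-1}=\emptyset$. The space $X(G)$ is the complex usually written $\operatorname{Hom}(K_2,G)$, and $\chi(G)\ge\operatorname{ind}(G)+2$ is a form of Lovász's bound [14, 16]. Such bounds were extended in [1, 8] to the dimension of orthogonal representations and to related rank parameters. In the next proposition the rank is unrestricted.

**Proposition 2.2.** *Let $A$ be a copositive matrix with $p$ positive eigenvalues. If $A$ is indefinite or strictly copositive, then $p\ge\operatorname{ind}(G(A))+2$.*

*Proof.* Either hypothesis gives $p\ge1$. By the spectral theorem, $A=L^TL-M^TM$, where $L$ has $p$ rows.

We claim that $L\mathbb R^n_+\ne\mathbb R^p$. Otherwise $Lz=-Le$ for some $z\ge0$. Then $x=e+z$ is a positive vector with $Lx=0$, and copositivity gives $x^TAx=0$. So $A$ is not strictly copositive. Moreover, the quadratic form has a local minimum at $x$, so $A$ is positive semidefinite. This contradiction proves the claim. As $L\mathbb R^n_+$ is a convex cone, there is $h\ne0$ with $h^TLx\ge0$ for all $x\ge0$.

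Let $(x,y)\in X(G(A))$. Then $x^TAy<0$. Applying copositivity to $x+ty$ for small $t>0$ gives $x^TAx>0$, and hence $Lx\ne0$. The same holds for $y$. The vector

$$z=\frac{x}{\|Lx\|}-\frac{y}{\|Ly\|}$$

satisfies $z^TAz>0$, since all three terms in its expansion are positive. Therefore $Lz\ne0$.

Thus $Lx/\|Lx\|$ and $Ly/\|Ly\|$ are distinct points of the hemisphere $\{u\in S^{p-1}\mid h^Tu\ge0\}$. The orthogonal projection $\Pi$ onto $h^\perp$ is injective on this hemisphere, so $\Pi Lz\ne0$. The map $f(x,y)=\Pi Lz/\|\Pi Lz\|$ is continuous, takes values in a sphere of dimension $p-2$, and changes sign when $x$ and $y$ are exchanged. $\square$

The two propositions give the following bounds.

**Theorem 2.3.** *Let $\pi(G)$ be the least number of positive eigenvalues of a strictly copositive matrix with negative graph $G$. Then*

$$\operatorname{ind}(G)+2\le\pi(G)\le\chi(G).$$

They also settle the first case of (1.1), and give a topological proof of [11, Proposition 2.2].

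**Corollary 2.4.** *For all $q\ge1$, we have $\chi(1,q)=1$ and $\chi(2,q)=2$.*

*Proof.* Let $A$ be copositive with inertia $(p,q)$. If $p=1$, then $X(G(A))$ is empty, so $G(A)$ has no edge.

If $p=2$, there is a continuous map $f:X(G(A))\to\{1,-1\}$ with $f(y,x)=-f(x,y)$. For a non-isolated vertex $i$, the points $(e^i,y)$ of $X(G(A))$ form a simplex, on which $f$ has a constant value $\sigma_i$. For an edge $ij$, we get $\sigma_i=f(e^i,e^j)=-\sigma_j$. So $G(A)$ is bipartite.

Both bounds are attained, by Proposition 2.1 applied to a graph with $p+q$ vertices and chromatic number $p$. $\square$

**Example 2.5.** Let $m\ge2r\ge2$. The vertices of the Kneser graph $K(m,r)$ are the $r$-subsets of $\{1,\dots,m\}$, and disjoint subsets are adjacent. Its chromatic number is $m-2r+2$ [14].

We recall the argument of [2]. By Gale's lemma, there are points $g_1,\dots,g_m\in S^{m-2r}$ such that every open hemisphere contains at least $r$ of them. For $z\in S^{m-2r}$, let $x(z)\in\Delta$ have coordinates proportional to $\prod_{i\in F}\max(z^Tg_i,0)$, where $F$ runs over the $r$-subsets. Then $z\mapsto(x(z),x(-z))$ maps the sphere continuously into $X(K(m,r))$, and the Borsuk–Ulam theorem gives $\operatorname{ind}(K(m,r))\ge m-2r$. By Theorem 2.3,

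$$\pi(K(m,r))=m-2r+2.$$

Our second bound uses a diagonal scaling, an idea taken from [7] and [13]. Analogous bounds for matrices that *vanish* on the diagonal and on the edges of an expander are given in [22]; see also [5].

**Proposition 2.6.** *Let $G$ be a $d$-regular graph on $n$ vertices, $d\ge1$, and let $\lambda$ be the spectral norm of $\operatorname{Adj}(G)-\frac dnJ$. If an $n\times n$ copositive matrix $A$ with $p$ positive eigenvalues is negative on every edge of $G$, then $p\ge d/(4\lambda)$.*

*Proof.* Every row of $A$ has a negative entry, so copositivity gives $A_{ii}>0$ for all $i$. Let $\tau(B)$ be the sum of the positive eigenvalues of a symmetric matrix $B$. Then $\tau(B)\ge\operatorname{tr}B$. Also $\tau(B)\le\operatorname{tr}P$ whenever $P$ and $P-B$ are positive semidefinite.

Since $\tau(DAD)\ge\sum_iD_{ii}^2A_{ii}$, the function $\tau(DAD)$ attains its minimum over the positive diagonal matrices $D$ of determinant one. Such a scaling preserves the hypotheses, so we may assume that $D=I$ is a minimizer.

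Let $P$ be the positive semidefinite part in the spectral decomposition of $A$. Then $P_{ii}\ge A_{ii}>0$, and every admissible $D$ satisfies

$$\operatorname{tr}P=\tau(A)\le\tau(DAD)\le\sum_iD_{ii}^2P_{ii}.$$

Take $D_{ii}^2=g/P_{ii}$, where $g$ is the geometric mean of the $P_{ii}$. We find that their arithmetic mean is at most $g$, so they are all equal. After multiplying $A$ by a positive number, $P_{ii}=1$ for all $i$.

Now there is a unit vector $z$ with $z^TAz\ge n/p$. Write $z=z_+-z_-$, with $z_+,z_-\ge0$ of disjoint supports. Copositivity applied to $z_++z_-$ gives

$$z^TAz\le2\,(z_+^TAz_++z_-^TAz_-).$$

As $\|z_+\|^2+\|z_-\|^2=1$, some unit vector $x\ge0$ satisfies $x^TAx\ge n/(2p)$.

Put $B=\operatorname{Diag}(x)A\operatorname{Diag}(x)$. Then $\tau(B)\le\sum_ix_i^2P_{ii}=1$ and $\operatorname{tr}B\ge0$. So the absolute values of the eigenvalues of $B$ sum to at most $2$, and

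$$0\ge\operatorname{tr}\bigl(B\operatorname{Adj}(G)\bigr)\ge\frac dn\,x^TAx-2\lambda\ge\frac d{2p}-2\lambda.\qquad\square$$

**Example 2.7.** For arbitrarily large $d$, there are $d$-regular graphs $G$ without 4-cycles and with $\lambda\le2\sqrt{d-1}$ [15]. They satisfy $\pi(G)\ge\sqrt d/8$.

On the other hand, $\operatorname{ind}(G)\le1$, as is known for all graphs without 4-cycles [16]. Indeed, for $(x,y)\in X(G)$ the two supports are disjoint and one of them is a singleton. So $\sum_i(x_i-y_i)u_i\ne0$ whenever $u_1,\dots,u_n$ are distinct points of a circle. Hence the gap in the first inequality of Theorem 2.3 can be arbitrarily large. Section 4 shows the same for the second inequality.

## 3. Copositive matrices with one negative eigenvalue.

For $q=1$, the set on which the quadratic form is negative consists of two convex cones, as exploited in [11, Section 3]. We separate the orthant from each of them. The normalization of the separating functionals below follows [18, Section 4].

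**Proposition 3.1.** *For all $p\ge1$, we have $\chi(p,1)=\rho(p-1)$.*

*Proof.* Let $A$ be copositive with inertia $(p,1)$. Write $A=L^TL-ww^T$, where $w^T$ and the $p$ rows of $L$ are linearly independent. For either sign, copositivity gives

$$\min_{x\in\Delta}\ \max_{\|g\|\le1}\ (g^TLx\pm w^Tx)\ge0.$$

By the minimax theorem, there are $g_+,g_-$ in the unit ball with

$$L^Tg_++w\ge0,\qquad L^Tg_--w\ge0.\tag{3.1}$$

Put $h=g_++g_-$, so that $L^Th\ge0$. If $h=0$, then (3.1) gives $w=-L^Tg_+$, which is impossible. We can therefore add nonnegative multiples of $h$ to $g_+$ and $g_-$ until both have norm one. This preserves (3.1) and keeps $g_++g_-\ne0$.

Give $\mathbb R^p\times\mathbb R$ the form $\langle(u,s),(u',s')\rangle=u^Tu'-ss'$. Put $v_i=(Le^i,w_i)$ and $a_\pm=(g_\pm,\mp1)$. Then

$$A_{ij}=\langle v_i,v_j\rangle,\quad\langle a_\pm,v_i\rangle\ge0,\quad\langle a_\pm,a_\pm\rangle=0,\quad\langle a_+,a_-\rangle=\tfrac12\|g_++g_-\|^2>0.$$

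The plane spanned by $a_+$ and $a_-$ has signature $(1,1)$, so its orthogonal complement is a Euclidean space of dimension $p-1$. If $z_i$ is the component of $v_i$ in this complement, then

$$A_{ij}=\langle z_i,z_j\rangle+\frac{\langle a_+,v_i\rangle\langle a_-,v_j\rangle+\langle a_-,v_i\rangle\langle a_+,v_j\rangle}{\langle a_+,a_-\rangle}\ge\langle z_i,z_j\rangle.$$

Hence $\chi(G(A))\le\rho(p-1)$.

Conversely, by the de Bruijn–Erdős compactness theorem for graph colorings, some finite subset of $\mathbb R^{p-1}$ already requires $\rho(p-1)$ sets. Enlarge it so that it spans $\mathbb R^{p-1}$. The direct sum of its Gram matrix with $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ is copositive, has inertia $(p,1)$, and attains the bound. $\square$

For instance, $\chi(3,1)=\rho(2)=4$. The growth in $p$ is exponential. By the spherical isodiametric inequality [3], a closed subset of $S^{d-1}$ of angular diameter at most $\pi/2$ has no more measure than a cap of radius $\pi/4$. Such a cap covers at most a fraction $2^{-(d-1)/2}$ of the sphere, so $2^{(d-1)/2}\le\rho(d)\le2^d$.

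## 4. Copositive matrices with three positive and two negative eigenvalues.

We use the Burling sequence $(G_k,\mathcal P_k)$ in the form given in [20]; see also [4, 19]. Here $\mathcal P_k$ is a family of independent sets of the graph $G_k$. The graph $G_1$ is a single vertex, and its vertex set is the only member of $\mathcal P_1$. The graph $G_{k+1}$ consists of

- a *main* copy of $G_k$;
- for each $P\in\mathcal P_k$ in the main copy, a further copy $(G^P,\mathcal P^P)$ of $(G_k,\mathcal P_k)$;
- for each such $P$ and each $Q\in\mathcal P^P$, a vertex $w_{P,Q}$ whose set of neighbors is $Q$.

The family $\mathcal P_{k+1}$ consists of all sets $P\cup Q$ and $P\cup\{w_{P,Q}\}$.

We shall generate these graphs by one local operation, and then carry out that operation on vectors. A *partitioned graph* is a graph together with a finite list of disjoint independent sets, called *classes*, which cover its vertices. Empty classes are allowed. To *split* a class $S$, write it as a disjoint union $S_0\cup S_1$ and do one of the following:

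(a) replace $S$ by the classes $S_0$ and $S_1$;

(b) add a vertex $w$ whose set of neighbors is $S_0$, and replace $S$ by the classes $S_0$ and $S_1\cup\{w\}$.

A split keeps the classes independent and creates no triangle. Call a partitioned graph *constructible* if it arises by finitely many splits from the empty graph with one empty class. The next lemma is a sequential version of the description of Burling graphs by trees in [20].

**Lemma 4.1.** *Each $G_k$, with suitable classes, is constructible.*

*Proof.* We prove a stronger statement by induction on $k$. Let $S$ be a class of a partitioned graph, written as a disjoint union of possibly empty sets $S_P$, $P\in\mathcal P_k$. Then there is a sequence of splits, leaving the other classes untouched, which adds a copy of $G_k$, joins every vertex of $S_P$ to every vertex of $P$, adds no further edges, and makes each $S_P$ a class. The lemma is the case of the empty graph.

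For $k=1$, use (b) with $S_0=S$.

For the step from $k$ to $k+1$, let $U_{P,Q}$ and $W_{P,Q}$ be the parts of $S$ assigned to $P\cup Q$ and to $P\cup\{w_{P,Q}\}$, respectively. Apply the induction hypothesis with $S_P=\bigcup_Q(U_{P,Q}\cup W_{P,Q})$. This creates the main copy and makes each $S_P$ a class.

Fix $P$. For each $Q$ in turn, apply (b) to what remains of this class, with $S_0=W_{P,Q}$, and call the new vertex $w_{P,Q}$. Each $W_{P,Q}$ is now a class, and the remaining class is

$$\bigcup_Q\bigl(U_{P,Q}\cup\{w_{P,Q}\}\bigr).$$

Apply the induction hypothesis to it, with the displayed partition. This creates $G^P$ and joins $U_{P,Q}\cup\{w_{P,Q}\}$ to $Q$. Finally, use (a) to separate $w_{P,Q}$ from $U_{P,Q}$. $\square$

Now fix $0\le\alpha<\beta<1$, and give $\mathbb R^5$ a symmetric bilinear form $\langle\cdot,\cdot\rangle$ of signature $(3,2)$. A *frame* is a triple $(a,b,m)$ of linearly independent, mutually orthogonal vectors with

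$$\langle a,a\rangle=\langle b,b\rangle=0,\qquad\langle m,m\rangle=1.$$

Frames exist, since the space is the orthogonal sum of two planes of signature $(1,1)$ and a positive line.

**Proposition 4.2.** *For every constructible partitioned graph, there are vectors $v_i\in\mathbb R^5$, one for each vertex, and frames $(a_S,b_S,m_S)$, one for each class, such that:*

*(i) $v_i\in m_S+\operatorname{span}\{a_S,b_S\}$ for $i\in S$, and in particular $\langle v_i,v_i\rangle=1$;*

*(ii) $\langle a_S,v_j\rangle>0$ for $j\notin S$, and $\langle a_S,a_T\rangle>0$ for distinct classes $S,T$ in the list;*

*(iii) $-\beta<\langle v_i,v_j\rangle<-\alpha$ if $ij$ is an edge, and $\langle v_i,v_j\rangle>\beta$ otherwise.*

*Proof.* For the empty graph with one class, any frame will do. Suppose that (i)–(iii) hold and that a class $S=S_0\cup S_1$ is split. Denote its frame by $(a,b,m)$, and write

$$v_i=m+r_ia+s_ib\qquad(i\in S).$$

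Since the form is nondegenerate, there is a vector $c$ with $\langle c,b\rangle=1$ and $\langle c,a\rangle=\langle c,m\rangle=0$. Replacing $c$ by $c-\frac12\langle c,c\rangle b$, we also get $\langle c,c\rangle=0$. For $\varepsilon>0$, put

$$\hat b=b+\varepsilon m-\tfrac12\varepsilon^2c,\qquad\hat m=m-\varepsilon c.$$

Direct computation shows that $(a,\hat b,\hat m)$ is a frame and that

$$\langle b,\hat b\rangle=-\tfrac12\varepsilon^2,\quad\langle m,\hat b\rangle=\varepsilon,\quad\langle b,\hat m\rangle=-\varepsilon,\quad\langle m,\hat m\rangle=1.\tag{4.1}$$

For $i\in S_1$, replace $v_i$ by $\hat v_i=\hat m+r_ia+s_i\hat b$, and keep the vectors of all other vertices. Give $S_0$ the frame $(a_0,b,m)$ and the other new class the frame $(a_1,\hat b,\hat m)$, where

$$a_0=a-\varepsilon b,\qquad a_1=a+\varepsilon\hat b.$$

Then (i) holds. As $\varepsilon\to0$, we have $\hat v_i\to v_i$ and $a_0,a_1\to a$. So for small $\varepsilon$, condition (iii) persists, as does each inequality in (ii) that involves a vertex outside $S$ or one of the unchanged classes. By (4.1), the remaining products in (ii) are

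$$\begin{aligned}\langle a_0,a_1\rangle&=\tfrac12\varepsilon^4,\\ \langle a_1,v_i\rangle&=\varepsilon^2(1-\tfrac12s_i\varepsilon)&&(i\in S_0),\\ \langle a_0,\hat v_i\rangle&=\varepsilon^2(1+\tfrac12s_i\varepsilon)&&(i\in S_1).\end{aligned}$$

They are positive for small $\varepsilon$. This deals with a split of type (a).

For type (b), we also need a vector for the new vertex $w$. Let $\gamma=(\alpha+\beta)/2$, and put

$$v_w=\hat m-\frac{1+\gamma}{\varepsilon}\,\hat b+ta.$$

Since $\operatorname{span}\{a_1,\hat b\}=\operatorname{span}\{a,\hat b\}$, this vector satisfies (i). For every real $t$, (4.1) gives

$$\begin{aligned}\langle v_w,v_i\rangle&=-\gamma-\tfrac12(1-\gamma)s_i\varepsilon&&(i\in S_0),\\ \langle v_w,\hat v_i\rangle&=1>\beta&&(i\in S_1),\\ \langle v_w,a_0\rangle&=\tfrac12(1-\gamma)\varepsilon^2>0.\end{aligned}$$

Fix $\varepsilon$ so small that, in addition to the earlier requirements, the numbers in the first line lie in $(-\beta,-\alpha)$.

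It remains to obtain $\langle v_w,v_j\rangle>\beta$ for the old vertices $j\notin S$, and $\langle v_w,a_T\rangle>0$ for the unchanged classes $T$. In these products the coefficients of $t$ are $\langle a,v_j\rangle$ and $\langle a,a_T\rangle$. Both are positive by (ii) before the split, so a large $t$ completes the proof. $\square$

To exclude large nonnegative principal submatrices, we use vertex weights due to Walczak [23]. We include the short argument. Put $M_k=|\mathcal P_k|$. Then $M_{k+1}=2M_k^2$, and so $M_k=2^{2^{k-1}-1}$.

**Lemma 4.3** ([23]). *The vertices of $G_k$ have positive integer weights with total $(k+1)M_k/2$ such that every independent set has weight at most $M_k$.*

*Proof.* Give the vertex of $G_1$ weight one. In $G_{k+1}$, multiply the weights of $G_k$ by $M_k$ on the main copy, keep them on each $G^P$, and give each $w_{P,Q}$ weight one. By induction, the total is $(k+1)M_k^2+M_k^2=(k+2)M_{k+1}/2$.

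We claim that the weight of an independent set $Z$ is at most the number of members of $\mathcal P_k$ that meet $Z$. This is clear for $k=1$. Assume it for $k$, and let $Z$ be independent in $G_{k+1}$. For each $P$, let $y_P$ be the number of $Q\in\mathcal P^P$ that meet $Z$, plus the number of vertices $w_{P,Q}$ in $Z$. Independence gives $y_P\le M_k$. By the induction hypothesis, the weight of $Z$ is at most

$$\sum_{P\cap Z\ne\emptyset}(M_k+y_P)+\sum_{P\cap Z=\emptyset}y_P.$$

Consider the $2M_k$ members of $\mathcal P_{k+1}$ built from $P$. If $P$ meets $Z$, then all of them do. Otherwise, exactly $y_P$ of them do. The claim follows. $\square$

**Proposition 4.4.** *Let $p\ge3$, $q\ge2$ and $0\le\alpha<1$. For infinitely many $n$, there is a strictly copositive $n\times n$ matrix with unit diagonal and inertia $(p,q)$ in which every principal submatrix of order greater than $2n/\log\log n$ has an entry smaller than $-\alpha$.*

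*Proof.* Choose $\beta\in(\alpha,1)$, and take $k$ so large that $n:=(k+1)M_k/2\ge p+q$. Lemma 4.1 and Proposition 4.2 give vectors $v_i$ for the vertices of $G_k$. Repeat each vector as often as its weight in Lemma 4.3 prescribes, and let $A$ be the Gram matrix of the resulting $n$ vectors with respect to $\langle\cdot,\cdot\rangle$.

Let $G$ be the graph obtained from $G_k$ by the same repetition, copies of one vertex being nonadjacent. Then $G$ is triangle-free, and its independent sets have at most $M_k$ elements. Moreover,

$$A_{ii}=1,\qquad-\beta<A_{ij}<-\alpha\ \text{ on the edges of }G,\qquad A_{ij}>\beta\ \text{ elsewhere.}\tag{4.2}$$

The inertia $(p',q')$ of $A$ satisfies $p'\le3$ and $q'\le2$. In a spectral decomposition of $A$, change $p-p'$ zero eigenvalues to $\eta$ and $q-q'$ others to $-\eta$. Then restore the unit diagonal by a positive diagonal congruence. For small $\eta>0$, the new matrix, again called $A$, has inertia $(p,q)$ and still satisfies (4.2).

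By (4.2), we have the entrywise inequality

$$A\ge(1-\beta)I+\beta\bigl(J-2\operatorname{Adj}(G)\bigr).$$

For a triangle-free graph, the Motzkin–Straus theorem [17] gives $x^T\operatorname{Adj}(G)x\le\frac12(e^Tx)^2$ for all $x\ge0$. Hence $x^TAx\ge(1-\beta)\|x\|^2$ on $\mathbb R^n_+$, and $A$ is strictly copositive.

Finally, $\log n=2^{k-1}-2+\log(k+1)\le2^k$. Therefore $M_k=2n/(k+1)\le2n/\log\log n$, and every larger set of indices contains an edge of $G$. $\square$

The negative graphs of these matrices have chromatic number at least $\frac12\log\log n$. Together with Corollary 2.4 and Proposition 3.1, this proves our main theorem.

**Theorem 4.5.** *Let $p,q\ge1$. Then $\chi(p,q)$ is given by (1.1), and the following statements about the copositive matrices of inertia $(p,q)$ are equivalent:*

*(a) Their index sets can be partitioned into a bounded number of sets that carry nonnegative principal submatrices.*

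*(b) For some $\delta>0$, each such matrix of order $n$ has a nonnegative principal submatrix of order at least $\delta n$.*

*(c) $p\le2$ or $q=1$.*

**Corollary 4.6.** *The negative graphs of copositive matrices of rank at most $r$ have bounded chromatic number if and only if $r\le4$.*

*Proof.* A positive semidefinite matrix of rank at most four is the Gram matrix of vectors in $\mathbb R^4$, so $\rho(4)\le16$ colors suffice. An indefinite copositive matrix of rank at most four has $p\le2$ or inertia $(3,1)$, so four colors suffice. In rank five, $\chi(3,2)=\infty$. $\square$

If a third negative eigenvalue is allowed, there is a closed formula, and it gives a larger lower bound on the chromatic number.

**Example 4.7.** Fix $N\ge3$, and index a matrix of order $n=\binom N2$ by the pairs $(i,j)$ with $1\le i<j\le N$. For $t>1$, put $T_j=t^{3^j}$ and

$$f_{ij}(s)=T_j(s-i)^2-T_j^{2/5},\qquad A_{(i,j),(k,l)}=f_{ij}(l)+f_{kl}(j).$$

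The $f_{ij}$ are quadratic polynomials, so $A=F+F^T$ with $\operatorname{rank}F\le3$. The form $x^TAx$ vanishes on $\ker F$, and hence $A$ has at most three positive and at most three negative eigenvalues.

Let $t\to\infty$. The diagonal entry at $(i,j)$ is eventually at least $T_j$. Each off-diagonal entry is at least $-T_j^{2/5}-T_l^{2/5}$, and this bound is $o(\sqrt{T_jT_l})$. After scaling to unit diagonal, the negative entries thus tend to zero, so $A$ is strictly copositive for large $t$. For $i<j<l$ and large $t$, we also have

$$A_{(i,j),(j,l)}\le N^2T_l^{1/3}-T_l^{2/5}<0.$$

So $G(A)$ contains the shift graph of Erdős and Hajnal, and the usual argument applies. In a proper coloring, let $C_j$ be the set of colors of the pairs $(j,l)$. For $i<j$, the color of $(i,j)$ lies in $C_i\setminus C_j$. The $N$ sets $C_j$ are therefore distinct, and $\chi(G(A))\ge\log N>\frac12\log n$.

## 5. Conclusion.

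The nonnegativity theorem of [11] extends to a partition into boundedly many nonnegative diagonal blocks for exactly those indefinite inertias with $p\le2$ or $q=1$. At inertia $(3,2)$, a strictly copositive matrix need not have even one nonnegative principal submatrix of proportional order. Topology and expansion of the negative graph still force positive eigenvalues, however many negative eigenvalues there are.

Two questions remain open here. We have not determined how fast $\chi(G(A))$ can grow with $n$ at a fixed inertia; our lower bounds have order $\log\log n$ for $(3,2)$ and $\log n$ with a third negative eigenvalue. Also, a graph satisfies $\pi(G)\le2$ exactly when it is bipartite, but we have no description of the graphs with $\pi(G)\le3$. They include all 3-colorable graphs and all Burling graphs.

## REFERENCES

[1] M. Alishahi and F. Meunier. Topological bounds for graph representations over any field. *SIAM Journal on Discrete Mathematics*, 35:91–104, 2021.

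[2] I. Bárány. A short proof of Kneser's conjecture. *Journal of Combinatorial Theory, Series A*, 25:325–326, 1978.

[3] K.J. Böröczky and Á. Sagmeister. The isodiametric problem on the sphere and in the hyperbolic space. *Acta Mathematica Hungarica*, 160:13–32, 2020.

[4] J.P. Burling. *On Coloring Problems of Families of Polytopes*. PhD thesis, University of Colorado, Boulder, 1965.

[5] Z. Chen and X.-D. Zhang. The order of the inertia bound for random graphs. arXiv:2611.27000, 2026.

[6] Y. Cui, T.-H. Chang, M. Hong, and J.-S. Pang. A study of piecewise linear-quadratic programs. arXiv:1709.05758, 2017.

[7] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65:612–625, 2002.

[8] I. Haviv. Topological bounds on the dimension of orthogonal representations of graphs. *European Journal of Combinatorics*, 81:84–97, 2019.

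[9] E. Haynsworth and A.J. Hoffman. Two remarks on copositive matrices. *Linear Algebra and its Applications*, 2:387–392, 1969.

[10] A.J. Hoffman and F. Pereira. On copositive matrices with $-1,0,1$ entries. *Journal of Combinatorial Theory, Series A*, 14:302–309, 1973.

[11] B. Jargalsaikhan. Indefinite copositive matrices with exactly one positive eigenvalue or exactly one negative eigenvalue. *Electronic Journal of Linear Algebra*, 26:754–761, 2013.

[12] C.R. Johnson and R. Reams. Spectral theory of copositive matrices. *Linear Algebra and its Applications*, 395:275–281, 2005.

[13] M. Kwan and Y. Wigderson. The inertia bound is far from tight. arXiv:2312.04925, 2023.

[14] L. Lovász. Kneser's conjecture, chromatic number, and homotopy. *Journal of Combinatorial Theory, Series A*, 25:319–324, 1978.

[15] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8:261–277, 1988.

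[16] J. Matoušek and G.M. Ziegler. Topological lower bounds for the chromatic number: A hierarchy. *Jahresbericht der Deutschen Mathematiker-Vereinigung*, 106:71–90, 2004.

[17] T.S. Motzkin and E.G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[18] G. Muñoz, J. Paat, and F. Serrano. A characterization of maximal homogeneous-quadratic-free sets. arXiv:2211.05185, 2022.

[19] A. Pawlik, J. Kozik, T. Krawczyk, M. Lasoń, P. Micek, W.T. Trotter, and B. Walczak. Triangle-free intersection graphs of line segments with large chromatic number. *Journal of Combinatorial Theory, Series B*, 105:6–10, 2014.

[20] P. Pournajafi and N. Trotignon. Burling graphs revisited, part I: New characterizations. arXiv:2104.07001, 2021.

[21] N. Shaked-Monderer. SPN graphs: When copositive = SPN. *Linear Algebra and its Applications*, 509:82–113, 2016.

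[22] Q. Tang, S. Zhang, and C. Elphick. Inertia, independence and expanders. arXiv:2505.07305, 2025.

[23] B. Walczak. Triangle-free geometric intersection graphs with no large independent sets. *Discrete & Computational Geometry*, 53:221–225, 2015.
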